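# Causal Discovery from Short Conditionally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortised causal discovery learns from many trajectories, each generated by its own graph. In a conditionally stationary time series the graph also changes within a trajectory, because a hidden state selects the children of each variable. We ask how long the trajectories must be to identify the state dynamics together with the distribution of conditional summary graphs. The answer is governed by the number $K$ of states per variable, however many variables and graphs there are. When states are determined by observations, we find the exact length for every choice of state probabilities. It lies between $K$ and $K(K+1)/2$, and both extremes occur. For irreducible recurrent states, the worst-case length is $\Theta(K^3)$. Both results rest on a theorem of separate interest: if each state reads only its own variable's history, the law of the hidden graph sequence and the effects of interventions are identifiable, with arbitrary memory and arbitrary measurable feedback.

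## 1. Introduction

Many time series datasets consist of short recordings of different systems that obey the same laws. Amortised causal discovery fits them with shared dynamics and one graph per sample (Kipf et al., 2018; Löwe et al., 2022). State-Dependent Causal Inference (SDCI; Balsells-Rodas et al., 2025) adds nonstationarity. Each variable has a hidden state, and each sample has a *conditional summary graph* listing the children of every variable in every state.

The theory of SDCI identifies one such graph from the distribution that it generates. A dataset, however, supplies one trajectory per sampled graph, so only the mixture over graphs is observed. An edge seen half of the time could belong to half of the samples, or to half of the time steps of every sample.

This work asks: **how many time steps per sample separate variation across samples from variation across states?** One might expect that it is enough for a trajectory to be able to visit every state. This is false in general. For the three scenarios of SDCI, the lengths are as follows.

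**States independent:** for i.i.d. states with $K$ different probabilities, $K(K+1)/2$ transitions are necessary and sufficient.

**States determined:** if the states partition the observation space, $K$ transitions are necessary and sufficient. An explicit formula covers every other dependence on the current observation.

**States recurrent:** for irreducible Markov states with feedback, order $K^3$ transitions are sufficient, and sometimes necessary.

Here "necessary" refers to the worst distribution of graphs. The contributions are:

- We identify the joint law of the observations and the full time graph for all autonomous state dynamics (Theorem 4.3). For a single graph this identifies the state distribution, which the SDCI paper left open.
- We give the exact trajectory length for determined states, with mechanisms and state probabilities unknown (Theorem 4.4).
- We give matching cubic bounds for recurrent states, with $K$ also unknown (Theorem 4.5).

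## 2. Background

### 2.1 Conditionally Stationary Time Series

Write $[K]=\{1,\dots,K\}$. A trajectory $x_{0:T}$ has $T$ transitions and $N$ variables $x^{(i)}_t\in\mathbb R^d$. The hidden states are $s_t=(s^{(1)}_t,\dots,s^{(N)}_t)\in[K]^N$. We use the following form of the SDCI model, with our own numbering of assumptions.

**(m1) Gaussian transitions.** The initial value $x_0$ has a positive density $p_0$, and
$$x_{t+1}=F_{s_t}(x_t)+\varepsilon_{t+1},$$
with independent $\mathcal N(0,\sigma^2I)$ noise and $\sigma>0$. Each *mechanism* $F_s:\mathbb R^{Nd}\to\mathbb R^{Nd}$ is real analytic.

**(m2) States select children.** There are sets $C^{(i)}_k\subseteq[N]\setminus\{i\}$ such that, for $j\ne i$, the block $F^{(j)}_s$ depends on $x^{(i)}$ exactly when $j\in C^{(i)}_{s^{(i)}}$. The table $\mathcal G=(C^{(i)}_k)_{i,k}$ is the conditional summary graph. The sequence of selected child sets is the full time graph.

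**(m3) Autonomous states.** Given $x_{0:t}$ and $s_{0:t-1}$, the states $s^{(i)}_t$ are drawn independently from Borel kernels
$$p^{(i)}_t\big(\cdot\mid x^{(i)}_{0:t},\,s^{(i)}_{0:t-1}\big).$$

SDCI's generative model imposes (m3) with finite lags, although its identifiability proof does not use it.

### 2.2 Gaussian Mixtures and Analytic Functions

We use two classical facts. A finite mixture of distinct nondegenerate multivariate Gaussians with positive weights determines its components and weights (Yakowitz & Spragins, 1968, Proposition 2). A real analytic function on $\mathbb R^n$ that is not identically zero has a Lebesgue-null zero set (Mityagin, 2020). Measurable functions are considered equal when they agree almost everywhere (a.e.).

## 3. Populations of Conditional Summary Graphs

### 3.1 Sample-Specific Graphs

**(m4) Population.** Each sample first draws a type $\theta$ from a finitely supported distribution, independently of $x_0$. The type fixes the mechanisms $F^\theta_s$ and the graph $\mathcal G(\theta)$. All types share $\sigma$ and the state kernels.

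In SDCI the type is the array of edge labels. We do not bound the number of types, and edges may be arbitrarily dependent.

For a sequence of mechanisms $\mathbf F=(F_0,\dots,F_{T-1})$, define its *weight*
$$w_{\mathbf F}(x_{0:T-1})=\mathbb E_\theta\sum_{s_{0:T-1}}\prod_{t<T}\Big[\mathbf 1\{F^\theta_{s_t}=F_t\}\prod_{i}p^{(i)}_t\big(s^{(i)}_t\mid x^{(i)}_{0:t},s^{(i)}_{0:t-1}\big)\Big].\tag{1}$$
With $\varphi_\sigma$ the noise density, the observed density is
$$p(x_{0:T})=p_0(x_0)\sum_{\mathbf F}w_{\mathbf F}(x_{0:T-1})\prod_{t<T}\varphi_\sigma\big(x_{t+1}-F_t(x_t)\big).\tag{2}$$
The weights are unknown functions of the same arguments as the Gaussian factors. Finite mixture theory therefore does not identify them.

### 3.2 State Dynamics

The length bounds concern three subclasses of (m3).

**(D) Determined.** Here $s^{(i)}_t\sim p^{(i)}(\cdot\mid x^{(i)}_t)$. We call the function $p^{(i)}(k\mid\cdot)$ the *gate* of state $k$, and assume that no gate is zero. Constant gates give i.i.d. states.

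**(R$_0$) Recurrent.** For $t\ge1$, $s^{(i)}_t\sim P^{(i)}(\cdot\mid s^{(i)}_{t-1},x^{(i)}_t)$. The kernel is irreducible: the pairs $k\to k'$ with $P^{(i)}(k'\mid k,\cdot)\neq0$ form a strongly connected digraph. The kernel at $t=0$ is arbitrary.

**(R$_L$) Recurrent with lag $L\ge1$.** For $t\ge L$, $s^{(i)}_t\sim P^{(i)}(\cdot\mid s^{(i)}_{t-1},x^{(i)}_{t-L:t})$, with $P^{(i)}$ continuous and strictly positive. The earlier kernels are continuous and otherwise arbitrary. A softmax decoder with the inputs used by recurrent SDCI has $L=1$.

## 4. Theoretical Considerations

Complete proofs are in Appendix A. We first define the target.

**Definition 4.1 (Identifiability from $T$ transitions).** A model is *identifiable from $T$ transitions* within a class if every model of the class with the same law of $x_{0:T}$ has the same $K$ and, after one relabelling of the states of each variable:

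1. the same gates or transition kernels;
2. the same distribution of $\mathcal G$, up to symmetries.

A *symmetry* is a relabelling that leaves the gates or transition kernels unchanged. In item 2, two graphs related by a symmetry count as equal.

*Remark 4.2.* The relabelling is common to all samples, so "state $k$ of variable $i$" has one meaning across the dataset. The competing model may have different mechanisms, a different noise variance and any number of types.

All models below satisfy (m1–m4) and two further conditions.

**(a1) Distinct child sets.** For each $\theta$ and $i$, the sets $C^{(i)}_1(\theta),\dots,C^{(i)}_K(\theta)$ are distinct.

**(a2) Mechanisms differ in an interaction.** For any two distinct mechanisms $F,F'$ of the model, some block $F^{(j)}-F'^{(j)}$ is not a function of $x^{(j)}$ alone.

Condition (a1) is taken from SDCI. Condition (a2) is automatic when a mechanism is determined by its graph, for example with one sample type or one nonzero edge type. It also holds for summed messages whose edge types have different derivatives in the sender.

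**Theorem 4.3 (Autonomous states).** *Two models with the same law of $x_{0:T}$, $T\ge1$, have the same $\sigma$ and the same weights $w_{\mathbf F}$. Consequently:*

1. *They have the same joint law of $x_{0:T}$ and the full time graph.*
2. *They agree under every intervention that redraws chosen variables $x^{(i)}_t$, $1\le t\le T$, from prescribed densities given the past observations.*
3. *If each has a single type, they have the same law of $(x_{0:T},s_{0:T-1})$, after relabelling the states that occur.*

To state the length for class (D), fix a variable $i$. List its distinct gates as $v_1,\dots,v_m$, with multiplicities $\mu_1\ge\dots\ge\mu_m$, and put $v_0=0$. These are points of the finite-dimensional vector space that they span. Let $d_j$ be the least degree of a polynomial on this space that vanishes at $v_0,\dots,v_{j-1}$ but not at $v_j$. Define
$$T^*_i=\sum_{j=1}^m\mu_jd_j,\qquad T^*=\max_iT^*_i.\tag{3}$$
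A product of $j$ affine functions shows that $1\le d_j\le j$. Hence
$$K\le T^*\le K(K+1)/2.$$
Linearly independent gates have $d_j=1$ and attain the lower value. Distinct constant gates have $d_j=j$ and attain the upper one.

**Theorem 4.4 (Determined states).**

1. *Every model in (D) is identifiable from $T^*$ transitions among models in (D) with at most $K$ states. It is identifiable from $\max(T^*,K+1)$ transitions within all of (D).*
2. *Let $2^{N-1}\ge2K$. For every choice of gates, two models with these gates have the same law of $x_{0:T^*-1}$ and no graph in common, even up to symmetries.*

**Theorem 4.5 (Recurrent states).**

1. *For each $L\ge0$, every model in (R$_L$) is identifiable within (R$_L$) from $35K^2(K+L)$ transitions.*
2. *Let $K\ge3$ and $2^{N-1}>K$. Two models in (R$_0$) with the same kernels have the same law of $x_{0:T}$ for all $T<2K^3/27$ and no graph in common, even up to symmetries.*

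*Proof sketch.* There are three steps.

(i) By autonomy, the weights are finite sums of products over variables. A difference between mechanisms couples two variables through an exponential, which such sums cannot imitate (Lemma A.2).

(ii) For determined states, $T$ transitions reveal the moments, up to degree $T$, of the assignment of gates to child sets. The number $T^*$ is the degree needed to single out one assignment.

(iii) For recurrent states, a signed combination of waiting times resets the chain exactly. Each polynomial degree then costs $O(K+L)$ transitions, and degree $O(K^2)$ suffices (Lemma A.4).

These results extend earlier guarantees in three ways.

- **Any number of graphs.** A population may contain $2^{\Theta(KN^2)}$ graphs. Their whole joint distribution is recovered at a length independent of $N$.
- **General feedback.** Theorem 4.3 allows discontinuous, deterministic and time-varying state kernels with unbounded memory.
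- **No rank conditions.** The bounds hold for all parameters in the stated classes, including degenerate ones.

*Remark 4.6.* Autonomy cannot be dropped. Take a single graph with $K=2$ and states that are drawn uniformly at time 0 and never change. Now redraw $s_t$ at every step from its posterior given $x_{0:t}$ under that model. Every $p(x_{t+1}\mid x_{0:t})$ is unchanged, but the states switch with positive probability.

## 5. Related Work

The model and the conditional summary graph are due to Balsells-Rodas et al. (2025). For switching without feedback, Balsells-Rodas et al. (2024; 2026a) identify the probabilities of regime sequences, so that case of Theorem 4.3 is essentially theirs. We also borrow their use of analyticity to match mechanisms. Hulsman et al. (2026) treat instantaneous effects and exponential families.

The closest result with feedback is by Balsells-Rodas et al. (2026b). They identify a first-order switching matrix that is analytic and sticky, under a likelihood-margin condition. Theorem 4.3 replaces these requirements by autonomy and (a2). Their setting also allows a global state, latent observations and regime-dependent variances, which ours does not.

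Varambally et al. (2024) identify mixtures of causal time series models without switching inside a sample. For general mixtures of $m$ i.i.d. laws, $2m-1$ draws per sample are necessary and sufficient (Vandermeulen & Scott, 2019). Here $m$ can be exponential in $KN^2$. Short trajectories identify mixtures of Markov chains under rank conditions that limit the number of components (Kasahara & Shimotsu, 2009; Gupta et al., 2016). We know of no earlier length bound for populations of state-dependent graphs.

Interpolation on permutation orbits is classical. For constant gates, (3) is the top degree of a module of Garsia & Procesi (1992), and our lower bound uses determinants of the kind in Garsia & Haiman (1993). Lemma A.4, which we need only as a tool, is related to degree bounds for invariants of weighted graphs (Thiéry, 2000; Hordan et al., 2026). Its step of keeping the rarest value is a standard halving argument.

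## 6. Examples

**Two states can require three transitions.** Let a variable have i.i.d. states with probabilities $p\ne q$, where $p+q=1$. Take three child sets $A,B,C$. In one population, its pair $(C_1,C_2)$ is uniform on $(A,B),(B,C),(C,A)$. In another, it is uniform on the reversed pairs.

In both populations, a given set is selected twice in a row with probability $(p^2+q^2)/3$, and a given ordered pair of different sets with probability $pq/3$. Two transitions can display both states, yet they cannot distinguish the populations. Three can: the sequence $A,A,B$ has probabilities $p^2q/3$ and $pq^2/3$.

**Regions with random behaviour.** Partition $\mathbb R^d$ into regions of positive measure. In region $r$, let the variable choose among $K_r$ states of that region, with distinct constant probabilities. The gates lie on coordinate axes, and the $j$-th gate listed on an axis needs degree $j$. Thus
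$$T^*_i=\sum_r K_r(K_r+1)/2.$$
Four states need 4 transitions with four regions, 6 with two regions of two states each, and 10 with a single region.

## 7. Conclusions

Variation across samples and variation across states can be separated from trajectories whose length does not grow with the size of the system. The length is given by (3) for determined states and is cubic in the worst recurrent case.

The results concern exact distributions and give no bound on the number of samples. They assume analytic mechanisms and an initial observation independent of the graph. For strictly positive recurrent kernels with fixed lag, we locate the worst-case length only between orders $K^2$ and $K^3$.

## References

- Balsells-Rodas, C., Wang, Y., Li, Y. (2024). On the identifiability of switching dynamical systems. *ICML*.
- Balsells-Rodas, C., Sumba, X., Narendra, T., Tu, R., Schweikert, G., Kjellström, H., Li, Y. (2025). Causal discovery from conditionally stationary time series. *ICML*. arXiv:2110.06257.
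- Balsells-Rodas, C., Matsui, T., Mediano, P., Wang, Y., Li, Y. (2026a). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- Balsells-Rodas, C., Xiang, Z., Sumba, X., Li, Y. (2026b). End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315.
- Garsia, A., Haiman, M. (1993). A graded representation model for Macdonald's polynomials. *PNAS* 90.
- Garsia, A., Procesi, C. (1992). On certain graded $S_n$-modules and the $q$-Kostka polynomials. *Adv. Math.* 94.
- Gupta, R., Kumar, R., Vassilvitskii, S. (2016). On mixtures of Markov chains. *NeurIPS*.
- Hordan, S., Derksen, H., Petrache, M., Dym, N. (2026). Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
- Hulsman, R., Balsells-Rodas, C., Magliacane, S. (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
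- Kasahara, H., Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.
- Kipf, T., Fetaya, E., Wang, K.-C., Welling, M., Zemel, R. (2018). Neural relational inference for interacting systems. *ICML*.
- Löwe, S., Madras, D., Zemel, R., Welling, M. (2022). Amortized causal discovery. *CLeaR*.
- Mityagin, B. (2020). The zero set of a real analytic function. *Math. Notes* 107.
- Thiéry, N. (2000). Algebraic invariants of graphs; a study based on computer exploration. *SIGSAM Bull.* 34.
- Vandermeulen, R., Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Varambally, S., Ma, Y.-A., Yu, R. (2024). Discovering mixtures of structural causal models from time series data. *ICML*.
- Yakowitz, S., Spragins, J. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

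## Appendix A. Identifiability Proofs

Hats denote a second model with the same law of $x_{0:T}$.

### A.1 Preliminaries

**Lemma A.1.** *Let $U$ be a finite-dimensional real space of Borel functions on $\mathbb R^d$. There is a countable subgroup $\Gamma\subset\mathbb R^d$ with the following property. If a finite sum $\sum_\alpha g_\alpha(y)e^{\lambda_\alpha\cdot y}$ with $g_\alpha\in U$ vanishes a.e., then so does its subsum over the $\lambda_\alpha$ in any one coset of $\Gamma$.*

*Proof.* Let $\mathcal E$ be the ring of finite real linear combinations of the functions $e^{\lambda\cdot y}$, $\lambda\in\mathbb R^d$. Distinct exponentials are linearly independent, and a nonzero element of $\mathcal E$ is nonzero a.e. Borel functions modulo null sets therefore form a vector space over the fraction field of $\mathcal E$.

Choose a basis $b_1,\dots,b_r$ for the span of $U$ over that field. After dividing the basis by a common denominator, the elements of a real basis of $U$ have coordinates in $\mathcal E$. Let $\Gamma$ be generated by the finitely many exponents in these coordinates.

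Write $g_\alpha=\sum_l e_{\alpha l}b_l$, where each $e_{\alpha l}\in\mathcal E$ has exponents in $\Gamma$. The hypothesis gives $\sum_\alpha e_{\alpha l}(y)e^{\lambda_\alpha\cdot y}=0$ for each $l$. The term $\alpha$ has all its exponents in $\lambda_\alpha+\Gamma$, so the terms of each coset cancel among themselves. Multiply by $b_l$ and sum over $l$. ∎

Call a function of $x_{0:n}$ *separable* if it is a finite sum of products $\prod_iu_i(x^{(i)}_{0:n})$ of real Borel functions. The weights (1) are separable.

**Lemma A.2.** *Let $\mathcal D$ be a finite set of analytic mechanisms satisfying (a2), and let each $u_{\mathbf F}$ be separable. If*
$$\sum_{\mathbf F\in\mathcal D^n}u_{\mathbf F}(x_{0:n})\prod_{t<n}\varphi_\sigma\big(x_{t+1}-F_t(x_t)\big)=0\quad\text{a.e.},$$
*then every $u_{\mathbf F}$ vanishes a.e.*

*Proof.* We use induction on $n$; the case $n=0$ is trivial. Let $H_F$ be the sum of the terms with $F_{n-1}=F$. Write $F\sim_jF'$ if $F^{(j)}-F'^{(j)}$ depends only on $x^{(j)}$. This is an equivalence relation.

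*Claim.* If $\mathcal D'\subseteq\mathcal D$ and $\sum_{F\in\mathcal D'}H_F=0$ a.e., then the sum over each $\sim_j$-class of $\mathcal D'$ vanishes a.e.

Split the arguments into $y=x^{(j)}_n$, $\zeta=x^{(j)}_{0:n-1}$, and the paths $\eta$ of all other variables. Let $U_\zeta$ be spanned by the finitely many factors $u_j(\zeta,\cdot)$ occurring in the $u_{\mathbf F}$. Expanding the last Gaussian gives
$$e^{|y|^2/2\sigma^2}H_F=g_{F,\zeta,\eta}(y)\,e^{y\cdot F^{(j)}(x_{n-1})/\sigma^2},\qquad g_{F,\zeta,\eta}\in U_\zeta.$$
Lemma A.1 supplies a countable group $\Gamma_\zeta$ that does not depend on $\eta$.

Suppose $F\not\sim_jF'$. Some partial derivative of $F^{(j)}-F'^{(j)}$ outside block $j$ is then nonzero a.e. So for a.e. $\zeta$, this difference, evaluated at $x_{n-1}$, is a nonconstant analytic function of $\eta$. Its level sets are null, and hence it avoids the countable set $\sigma^2\Gamma_\zeta$ for a.e. $\eta$.

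Thus, for a.e. $\zeta$ and then a.e. $\eta$, exponents from different classes lie in different cosets. By Lemma A.1 each class sum vanishes for a.e. $y$. The class sums are Borel, so Tonelli's theorem proves the claim. No measurability of $\zeta\mapsto\Gamma_\zeta$ is needed.

Apply the claim for $j=1,\dots,N$ in turn. By (a2) the final classes are singletons, so every $H_F$ vanishes a.e. Divide by $\varphi_\sigma(x_n-F(x_{n-1}))$. For a.e. fixed $x_n$, what remains is an identity of the same form for $n-1$, with separable coefficients. The induction hypothesis finishes the proof. ∎

### A.2 Identifiability with Autonomous States

*Proof of Theorem 4.3.* Clearly $\hat p_0=p_0$. For each $t<T$, the law of $x_{t+1}$ given $x_{0:t}$ is a finite Gaussian mixture in both models. By Section 2.2, $\hat\sigma=\sigma$, and the centres of positive weight agree for a.e. history.

Suppose the second model applies $\hat F$ with positive probability at some time $t<T$. On a set of positive measure, $\hat F(x_t)$ is then a centre of the first model. That model has finitely many mechanisms, so $\hat F$ agrees with one of them on a set of positive measure. By analyticity they agree everywhere.

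A sequence of probability zero has weight zero a.e., because the other factors in (2) are positive. Both densities are therefore sums over $\mathcal D^T$, where $\mathcal D$ is the set of mechanisms of the first model. Subtracting them and applying Lemma A.2 gives $\hat w_{\mathbf F}=w_{\mathbf F}$.

The summands of (2), including the factor $p_0$, are the joint density of $(x_{0:T},\mathbf F)$. By (m2), $\mathbf F$ determines the full time graph. This gives item 1. An intervention replaces some blocks of the Gaussian factors by prescribed densities and leaves (1) unchanged, which gives item 2. With a single type, (a1) lets us label each state by its child set, which gives item 3. ∎

Let $\mathcal R_i$ be the set of subsets of $[N]\setminus\{i\}$. We call its elements *letters*. For $a\in\mathcal R_i^T$ and $y\in(\mathbb R^d)^T$, put
$$W^{(i)}_\theta(a;y)=\sum_{k_{0:T-1}}\prod_{t<T}\mathbf 1\{C^{(i)}_{k_t}(\theta)=a_t\}\,p^{(i)}_t(k_t\mid y_{0:t},k_{0:t-1}).$$
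Summing (1) over all sequences with prescribed child sets gives
$$\mathbb E_\theta\prod_iW^{(i)}_\theta\big(a^{(i)};x^{(i)}_{0:T-1}\big).\tag{4}$$
By Theorem 4.3, the two models agree on (4).

A *$T$-statistic of variable $i$* is a finite linear combination of the functions
$$\theta\mapsto\int W^{(i)}_\theta(a;y)\prod_{t<T}h_t(y_t)\,dy,\qquad h_t\in L^1(\mathbb R^d).$$
The same coefficients, letters and test functions are used for the types of both models. A statistic of smaller length is also a $T$-statistic: sum out the last letters and integrate their inputs against a probability density. Integrating (4) gives the following.

**Corollary A.3.** *If $f_i$ is a $T$-statistic of variable $i$ for each $i$, then $\mathbb E_\theta\prod_if_i$ is the same in both models.*

We write $\langle h,v\rangle=\int hv$ and fix a positive probability density $h_0$. On a finite-dimensional subspace of $L^\infty$, every linear functional is $\langle h,\cdot\rangle$ for some $h\in L^1$, since these functionals separate points.

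### A.3 Determined States

*Proof of Theorem 4.4(1).* Define the *code* $z^{(i)}(\theta)=(z_a)_{a\in\mathcal R_i}$ as follows. If $a=C^{(i)}_k(\theta)$, then $z_a$ is the gate of $k$. For other letters, $z_a=0$. This is well defined by (a1), and
$$W^{(i)}_\theta(a;y)=\prod_{t<T}z_{a_t}(y_t).$$
Let $V$ be the span of the gates of both models. Every polynomial of degree at most $T$ in $z\in V^{\mathcal R_i}$ is then a $T$-statistic.

*Number of states.* Suppose $T\ge K+1$ and $\hat K>K$. Take $K+1$ letters used by one type of the second model. The product of $\langle h_0,z_a\rangle$ over these letters has positive mean in the second model. It is identically zero in the first, contradicting Corollary A.3. So $\hat K\le K$ in both cases of the theorem.

*Gates.* Choose a linear functional $\ell$ that is injective on the finite set consisting of all gates and $0$. For $1\le r\le K$, the statistic
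$$\sum_a\ell(z_a)^r=\sum_k\ell\big(p^{(i)}(k\mid\cdot)\big)^r$$
is constant within each model, and its two values agree. Pad the second list of gates with zeros to length $K$. By Newton's identities, the two lists agree as multisets. No gate is zero, so $\hat K=K$, and after relabelling the gates coincide.

*Graphs.* The codes of both models now lie in the same finite set: all placements of the $K$ gates on distinct letters. Let $g_j$ be a polynomial attaining $d_j$. For a code $z$, define
$$f_z(z')=\prod_{j=1}^m\ \prod_{a:\,z_a=v_j}g_j(z'_a).$$
This has degree $T^*_i$, and $f_z(z)\ne0$.

Suppose $f_z(z')\neq0$. At each of the $K$ letters with $z_a=v_j$, $j\ge1$, we must have $z'_a=v_{j'}$ with $j'\ge j$. These letters therefore carry all the gates of $z'$. Both codes have index sum $\sum_jj\mu_j$, so every inequality is an equality, and $z'=z$.

The indicator of each code is thus a $T$-statistic. By Corollary A.3, the joint law of $(z^{(1)},\dots,z^{(N)})$ is the same in both models. Two graphs have the same codes exactly when they differ by a symmetry. ∎

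*Proof of Theorem 4.4(2).* Take $i$ with $T^*_i=T^*$, and put $d_0=0$. We first show that, for polynomials $f_0,\dots,f_r$ with $r\le m$,
$$\det\big(f_a(v_j)\big)_{0\le a,j\le r}\ne0\quad\Longrightarrow\quad\sum_a\deg f_a\ge d_1+\dots+d_r.\tag{5}$$
Order the rows by increasing degree. From each row, subtract multiples of earlier rows until its first nonzero position differs from theirs. No degree increases, and no row becomes zero. At the end the first nonzero positions are $0,\dots,r$ in some order. A row starting at position $j$ has degree at least $d_j$, which proves (5).

For $l=1,\dots,\mu_1$, let $r_l=\#\{j:\mu_j\ge l\}\ge1$. Choose disjoint ordered blocks $B_l$ of $r_l+1$ letters. This needs $K+\mu_1\le2K$ letters. On each $B_l$, place $v_0,\dots,v_{r_l}$ in any order, and put $0$ on all other letters. The gate $v_j$ is used $\mu_j$ times, so this gives a code. Different choices of orders give different codes. The *sign* of the code is the product of the signs of these permutations. Both signs occur equally often.

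Consider a monomial $f=\prod_af_a(z_a)$. Its signed sum over these codes is a constant times
$$\prod_l\det\big(f_a(v_j)\big)_{a\in B_l,\ 0\le j\le r_l}.$$
By (5), this vanishes unless
$$\deg f\ge\sum_l(d_1+\dots+d_{r_l})=\sum_j\mu_jd_j=T^*.$$
So the uniform distributions on positive and on negative codes have equal moments in all degrees below $T^*$.

Use these as the two populations, choosing one table of child sets for each code. Give every other variable a fixed table satisfying (a1). Take the mechanisms
$$F^{(j)}_s(x)=\sum_{l:\ j\in C^{(l)}_{s^{(l)}}}\tanh\big(x^{(l)}\big),\tag{6}$$
with $\tanh$ applied coordinatewise. They are analytic and satisfy (m2) and (a2).

For $T<T^*$, equality of moments gives equality of (4). The child sets determine the mechanism (6), so the weights (1) agree, and hence so do the densities (2). The two populations share no code, so they share no graph up to symmetries. ∎

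### A.4 Recurrent States

**Lemma A.4.** *Let $A,B$ be real $K\times K$ matrices. Let $\mathcal S$ be a nonempty set of matrices, each obtained from $A$ or $B$ by permuting rows and columns simultaneously. Some polynomial in the entries, of degree at most $16K^2$, is nonzero at exactly one element of $\mathcal S$.*

*Proof.* Let $P=A\oplus B$, indexed by a set $\Omega$ of size $2K$. For each $X\in\mathcal S$, fix a bijection $c_X$ from $[K]$ onto one of the two halves of $\Omega$, with $X_{ab}=P(c_X(a),c_X(b))$.

We build the polynomial as a product. The *survivors* are the matrices at which the product so far is nonzero; every step leaves at least one. Let $M_a$ be the set of values of $c_X(a)$ over the survivors. The potential $\Phi=\sum_a|M_a|$ starts at most $2K^2$ and never increases.

*Fixing an entry.* Suppose an entry takes $r\le4K$ values on the survivors. With $r-1$ affine factors, keep only its least frequent value. This divides the number of survivors by at least $r$. The function $(r-1)/\log r$ increases for $r>1$, and $|\mathcal S|\le2\cdot K!\le(4K)^K$. All fixings together therefore have degree at most
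$$\frac{4K}{\log 4K}\log|\mathcal S|\le4K^2.$$

*A round.* Suppose at least two matrices survive. Among the indices of nonconstant entries, choose $b$ with $m=|M_b|$ smallest. Assume column $b$ has a nonconstant entry; otherwise transpose the argument. During the round, $M_a$ and $M_b$ denote the sets at its start. Put
$$M_a(v)=\{u\in M_a:\ P(u,u')=v\text{ for some }u'\in M_b\}.$$
Call $v$ *common for $a$* if $|M_a(v)|>|M_a|/2$. Each $u$ lies in at most $m$ of the sets $M_a(v)$. So fewer than $2m\le4K$ values are common for $a$. The round has three steps.

1. Go through the entries $X_{ab}$ of the column. Skip the entry if it is constant. Fix it if all its current values are common for $a$. Otherwise multiply by $\prod_{v\text{ common for }a}(X_{ab}-v)$ and *mark* $a$. With $n$ marked indices, these last factors have total degree at most $2mn$.

2. The multiset of entries of column $b$ is determined by $c_X(b)$, and the unmarked entries are now constant. So the multiset of marked entries has at most $m$ possibilities. Keep one. Each other possibility differs from it in a power sum of degree at most $n$. Remove that possibility by multiplying by this power sum minus its value there. The cost is at most $mn$.

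3. Each marked entry now takes at most $n\le K$ values. Fix them all.

At the end, each marked entry $X_{ab}$ has a fixed value $v$ that is not common for $a$. Every survivor then has $c_X(a)\in M_a(v)$, so $M_a$ has lost at least half its elements. Also $|M_a|\ge m$, because that entry was nonconstant at the start. Hence $\Phi$ falls by at least $mn/2$, while the round costs at most $3mn$ apart from fixings.

Each round makes a nonconstant entry constant, so the process ends with one survivor. The total degree is at most $6\cdot2K^2+4K^2=16K^2$. ∎

*Proof of Theorem 4.5(1).* First let $L=0$. Fix a variable and drop its index. Define
$$Q^h(k,k')=\langle h,P(k'\mid k,\cdot)\rangle,\qquad Q=Q^{h_0}.$$
The matrix $Q$ is stochastic and irreducible, with stationary vector $\pi>0$. Let $\alpha$ be the initial state law averaged against $h_0$. Let $E_a$ be the diagonal matrix with entries $\mathbf 1\{C_k(\theta)=a\}$. For $n<T$, the function
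$$\alpha^\top D_0Q^{h_1}D_1\cdots Q^{h_n}D_n\mathbf 1\tag{7}$$
is a $T$-statistic whenever each $D_t$ is the identity or some $E_a$.

*Number of states.* Suppose $\hat K\ne K$, and let $K_0=\min(K,\hat K)$. In the larger chain, a walk that has visited $j\le K_0$ states can reach a new one within $j$ steps. So some walk of positive probability visits $K_0+1$ states within $K_0(K_0+1)/2<T$ steps. For any type, it spells a word with $K_0+1$ different letters. The statistic (7) of this word, with every $h_t=h_0$, has positive mean in the larger model and is zero in the smaller. Hence $\hat K=K$.

*Resetting the chain.* By the Perron–Frobenius theorem, $1$ is a simple root of the characteristic polynomials $\chi,\hat\chi$ of $Q,\hat Q$. Let $q(z)$ be $\chi(z)\hat\chi(z)/(z-1)^2$, scaled so that $q(1)=1$. Its degree is $2K-2$.

By Cayley–Hamilton, $q(Q)(Q-I)=0$. Each row of $q(Q)$ is thus a left fixed vector of $Q$ with sum $1$, so
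$$q(Q)=\mathbf 1\pi^\top.$$
The same polynomial gives $q(\hat Q)=\mathbf 1\hat\pi^\top$.

Define the *flow* $J(\theta)$ by
$$J_{ab}=\pi_k\,P(k'\mid k,\cdot)\quad\text{if }(a,b)=(C_k(\theta),C_{k'}(\theta)),$$
and $J_{ab}=0$ for other pairs of letters. In both models,
$$\alpha^\top\prod_{r=1}^{D}\big[q(Q)E_{a_r}Q^{h_r}E_{b_r}\big]\mathbf 1=\prod_{r=1}^D\langle h_r,J_{a_rb_r}\rangle.\tag{8}$$
The left side expands into terms (7). So every polynomial of degree at most $D$ in the flow is a $T$-statistic when $T\ge1+(2K-1)D$.

*Isolating a flow.* Let $\mathcal J$ be the finite set of flows occurring in either model, and put $D=16K^2+K$. We claim that every function on $\mathcal J$ is a polynomial of degree at most $D$.

If not, some nonzero signed measure on $\mathcal J$ annihilates all such polynomials. Let $\mathcal S$ be its support, and let $U$ be the set of $K$ letters used by one member of $\mathcal S$. The polynomial
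$$\prod_{a\in U}\sum_b\langle h_0,J_{ab}\rangle$$
has degree $K$ and is nonzero exactly at the flows whose set of letters is $U$.

Choose $h$ so that $\langle h,\cdot\rangle$ is injective on the finitely many entries of flows in $\mathcal J$. The remaining flows give distinct matrices $(\langle h,J_{ab}\rangle)_{a,b\in U}$. Each is a simultaneous permutation of one of two fixed matrices, one per model. Multiplying by the polynomial of Lemma A.4, we obtain a polynomial of degree at most $D$ that is nonzero at exactly one point of $\mathcal S$. The measure cannot annihilate it, which proves the claim.

*Conclusion.* The indicator of each flow is a $T$-statistic, since $1+(2K-1)D\le35K^3$. By Corollary A.3, both models have the same joint law of the $N$ flows.

Normalising the rows of a flow recovers the transition kernel with states labelled by their child sets. Conversely, this labelled kernel determines the flow. Any tuple of flows with positive probability therefore gives relabellings that match the kernels of the two models. After these relabellings, two graphs have equal flows exactly when they differ by a symmetry. This proves the case $L=0$.

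*Positive lag.* In (R$_L$), the function (4) is continuous, so the models agree on it everywhere. Corollary A.3 then also holds with point masses in place of the $h_t$. By positivity, any $K_0+1$ states of the larger chain can follow the initial segment, so $\hat K=K$ as before.

Let $Q$ be the transition matrix when all $L+1$ inputs are zero, and define $\pi$ and $q$ from it. Set the first $L$ inputs to zero. For $\xi=(\xi_0,\dots,\xi_L)$, replace each bracket in (8) by the following block:

1. Apply $q(Q)$, using zero inputs.
2. Feed $\xi_0,\dots,\xi_{L-1}$ and apply $E_a$.
3. Feed $\xi_L$ and apply $E_b$.
4. Feed $L$ zeros.

The last step clears the input window. Its matrices are stochastic, so they are absorbed by the vector $\mathbf 1$ that follows. Thus (8) holds with factors
$$J_{ab}(\xi)=\pi^\xi_k\,P(k'\mid k,\xi),$$
where $\pi^\xi>0$ is the law reached from $\pi$ by feeding $\xi_0,\dots,\xi_{L-1}$.

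This flow again determines the labelled kernel and is determined by it. The isolation step and the conclusion apply with evaluation at $0$ in place of $h_0$, and a finite combination of evaluations in place of $h$. The length used is
$$L+(2K+2L-1)(16K^2+K)\le35K^2(K+L).\qquad∎$$

*Proof of Theorem 4.5(2).* Let $m=\lceil2K/3\rceil$, so that $2\le m<K$. Use $m$ *choice* states and a line of $K-m$ *waiting* states. The chain starts at the first waiting state and moves deterministically along the line. From the last waiting state it selects a choice state, with distinct positive probabilities $p_1,\dots,p_m$. From a choice state it returns to the start of the line.

This chain is irreducible. It has no nontrivial symmetry: only the last waiting state has several successors, and their probabilities differ. Give this chain to every variable. In $T$ transitions it makes $\lfloor T/(K-m+1)\rfloor$ independent choices.

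For variable 1, place $0,p_1,\dots,p_m$ on $m+1$ letters. Use a uniform even permutation in one population and a uniform odd permutation in the other. Give the waiting states $K-m$ further fixed letters, for $K+1$ letters in total. Fix the tables of the other variables and use the mechanisms (6). The populations share no graph.

By (5) with $d_j=j$, the two placements have equal moments in all degrees below $m(m+1)/2$. Hence (4), and with it the law of $x_{0:T}$, is the same for both populations whenever
$$T<(K-m+1)\,\frac{m(m+1)}2.$$
Since $K-m+1\ge K/3$ and $m\ge2K/3$, the right side is at least $2K^3/27$. ∎
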